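# An Unconditional Compute-Memory Trade-off for Exact Inference in GELU Convolutional Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Proofs that a convolution schedule is memory-optimal compare it with other schedules. They leave open whether a program that transforms or re-encodes its activations could do much better. We settle this question, up to constants in the exponent, for plain GELU networks evaluated exactly over the reals. Our programs use arithmetic, elementary functions, branching and discrete memory free of charge, and pay only for calls to GELU or the Gaussian distribution function. Consider a valid-padded, stride-1 network with $L\ge32$ layers, $C$ channels and $k\times k$ kernels, $k\ge2$. For almost all weights and biases, the best program holding $S\ge2L$ reals makes, up to a constant factor,

$$\left(1+C(k-1)^2L/S\right)^{\Theta(L)}$$

calls per neuron. No program exists for $S<L/640$. Nested patch-based inference attains the bound. The proof rests on a normal form for GELU networks of any feedforward architecture whose pre-activations are nonconstant and distinct up to sign: up to one memory cell, it is optimal to store only linear combinations of activations.

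## 1. Introduction

Activation storage often decides whether a convolutional neural network (CNN) fits on a small device. Storage can be exchanged for computation, so a designer needs to know the best possible rate of exchange.

Gural & Murmann (2019) studied the minimum memory of a single layer and proposed the herringbone order for direct convolution. Their footnotes identify two possibilities outside that analysis. Several layers could be evaluated together, and an algorithm such as Winograd's could replace activations by transformed values. They dismiss the second possibility on information-theoretic grounds.

For a whole network, information theory cannot decide the matter, because every activation is determined by the input. The dependency graph cannot decide it either. With a polynomial activation and a re-readable input, a network of any size can be evaluated in a constant number of registers (Ben-Or & Cleve, 1992). A lower bound for general programs must therefore use something about the activation itself.

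This paper proves such a bound for GELU (Hendrycks & Gimpel, 2016). All results concern exact real evaluation in the model of Section 3.2. The contributions are:

1. **A normal form** (Claim 3). If the pre-activations are nonconstant and distinct up to sign, any program can be replaced by one that uses only linear steps and GELU calls at true pre-activations. This costs no extra calls and at most one extra cell.
2. **The trade-off curve** of plain CNNs with generic weights (Claims 1 and 2). Constant compute overhead requires memory of order $Ck^2L^2$, and this amount suffices. Dividing that memory by $r\le L$ multiplies the work by $2^{\Theta(r)}$, up to a constant factor.
3. **Concrete consequences** (Section 5). One explicit function can be evaluated with $O(L^3)$ calls but needs $2^{\Omega(L^\varepsilon)}$ calls with memory $L^{2-\varepsilon}$, for $0<\varepsilon\le1$. A weaker bound with small constants also covers skip connections.

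## 2. Related Work

Busoye et al. (2026) correct the closed form of Gural & Murmann and extend in-place convolution to general strides and padding. Across layers, memory is reduced by fusion (Alwani et al., 2016), patch-based inference (Lin et al., 2021) and searches over fusion plans (Huang & Baccelli, 2025). Fomin et al. (2026) certify optimal orders of whole-tensor operations. These works optimize within a family of schedules. Our upper bound is a recursive form of patch-based inference.

Superpolynomial trade-offs are classical for pebbling, where each cell holds one node of a fixed graph (Lengauer & Tarjan, 1982). The induction in Lemma 3.4 is in the style of Paul et al. (1977). Pebbling bounds can be transferred to general programs when the gates are random oracles (Dwork et al., 2005), but algebraic algorithms can beat them (Cook & Mertz, 2024). The known general trade-offs for linear problems such as convolution are polynomial (Abrahamson, 1991). We know of no earlier superpolynomial trade-off for a network with a fixed standard activation that holds against programs of the generality considered here.

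Our independence lemma uses the differential-form method of Ax (1971) and Rosenlicht (1976). Related structure theorems appear in Singer et al. (1985) and Blázquez-Sanz et al. (2021). Grigoriev et al. (1995) used differential algebra to limit the power of exponentials and logarithms in computing algebraic functions. Abelson (1980) measured transmitted real numbers by the rank of a derivative.

## 3. Optimal Compute-Memory Trade-offs

### 3.1. Notation

Let $\Phi$ be the standard Gaussian distribution function. A neuron $v$ has a pre-activation $z_v$ and an activation $y_v=\mathrm{GELU}(z_v)=z_v\Phi(z_v)$. In a general feedforward network, each $z_v$ is affine in the input $x$ and in earlier activations. Each output is affine in the input and the activations.

A *plain CNN* has an $n\times n$ input with at most $C$ channels, and layers $1,\dots,L$. Layer $l$ has $C$ channels and side $n_l=n-l(k-1)\ge1$. The neuron at position $p$ reads every channel of the previous layer at positions $p+\{0,\dots,k-1\}^2$. Weights and biases are shared across positions, and the outputs are the activations of layer $L$. We assume $k\ge2$ and $L\ge32$, and write

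$$Q=C(k-1)^2,\qquad \lambda=QL/S,\qquad V(h)=C\big((k-1)h+1\big)^2\ge Qh^2 .$$

Let $N$ be the number of neurons. Since $n_l\ge n/2$ for $l\le L/2$,

$$Cn^2L/9\le N\le Cn^2L .$$

Let $W[A,B]$ denote the matrix of weights into the neurons $A$ from the neurons $B$. A *shift* is a map $(p,c)\mapsto(p+a,\;c+c'\bmod C)$ from layer $l+1$ to layer $l\ge1$, with $c'$ and $a\in\{0,\dots,k-1\}^2$ fixed. Shifts are injective.

### 3.2. Assumptions for Optimality

A *program* is deterministic. It has read-only access to the input, arbitrary real constants (which may depend on the weights), unlimited discrete memory and a write-only output. The following operations are free:

- arithmetic and roots;
- exponentials, logarithms, trigonometric functions and their inverses;
- rounding to an integer and branching on a sign.

A *call* evaluates $\Phi$ or GELU at one real number. On some nonempty open set of inputs, the program must halt with the exact outputs. Its *cost* $T$ is the largest number of calls it makes on that set. Its *memory* $S$ is the largest number of reals it holds at the moment of a call, including the argument. Scratch space between calls is unlimited.

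These allowances strengthen the lower bound. They admit Winograd and Fourier transforms, in-place matrix factorizations and nonlinear encodings, with any preprocessing of the weights.

A CNN is *regular* if it satisfies two conditions.

- **(R1)** The functions $z_v(x)$ are nonconstant, and $z_u\ne\pm z_v$ for $u\ne v$.
- **(R2)** $W[A,\tau A]$ is nonsingular for every shift $\tau$ and every nonempty subset $A$ of its domain.

Appendix A shows that a plain CNN is regular for almost all weights and biases.

### 3.3. Nested Patch Strategy

The following two strategies use only multiply-adds and GELU calls, with $O(Ck^2)$ multiply-adds per call. They respect the memory bound at all times.

#### 3.3.1. Case: $S\ge32QL$

Set $h=\min(L,\lfloor S/(32QL)\rfloor)$ and $p=(k-1)h$. Divide the layers into $P=\lceil L/h\rceil$ groups of at most $h$ consecutive layers. A patch of side at most $p$ at the top of a group depends on a patch of side at most $2p$ below it. Assemble the lower patch by at most four recursive evaluations. Then run through the group with two buffers of $4Cp^2=4Qh^2$ cells.

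All buffers together occupy at most $8Qh^2P\le16QLh\le S/2$ cells. There are at most $4n^2/p^2$ output patches, so

$$T\le\frac{4n^2}{p^2}\cdot\frac{4^P}{3}\cdot4Cp^2h\le48\cdot4^PN,\qquad P\le1+64\lambda L. \tag{1}$$

#### 3.3.2. Case: $2L\le S<32QL$

Give each layer $m=\lfloor S/(2L)\rfloor\ge S/(4L)$ accumulators. Divide each layer into aligned squares of side $k-1$. Divide the neurons of each square into at most $\lceil Q/m\rceil$ blocks of at most $m$ neurons.

A square depends on at most four squares below it. A block therefore depends on at most $F=4\lceil Q/m\rceil\le16(1+\lambda)$ blocks. Evaluate these recursively, one at a time, and add their contributions to the accumulators. The number of output blocks times the largest block size is at most $8Cn^2$, so

$$T\le8Cn^2F^L\le3NF^L. \tag{2}$$

**Claim 1.** *For $S\ge2L$, every plain CNN has a program with memory $S$ and cost $T\le200N(1+\lambda)^{200L}$.*

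*Proof.* In the first case $\lambda\le1/32$, so $4^{64\lambda}\le(1+\lambda)^{178}$ and (1) gives the bound. In the second case $\lambda>1/32$, so $16\le(1+\lambda)^{91}$ and (2) gives the bound. □

### 3.4. Optimality Among All Programs

Give each neuron a coordinate vector $\mathbf e_v$. Let $\mathbf w_v$ be the vector of coefficients of the activations in $z_v$, so that $\mathbf w_v=0$ in the first layer. Each output has a coefficient vector in the same way.

A *linear schedule* of memory $S$ and length $T$ is a sequence of neurons $v_1,\dots,v_T$, together with real subspaces $M_t$ of dimension at most $S$, such that

$$M_1=0,\qquad \mathbf w_{v_t}\in M_t,\qquad M_{t+1}\subseteq M_t+\mathbb R\mathbf e_{v_t}. \tag{3}$$

Each nonzero output vector must lie in some $M_t+\mathbb R\mathbf e_{v_t}$. We say that $v_t$ is called at time $t$. The space $M_t$ describes the linear combinations of activations available at that time.

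**Claim 2.** *Every program for a regular plain CNN has $S\ge L/640$ and*

$$T\ge\tfrac12N(1+\lambda)^{cL},\qquad c=2^{-25}.$$

*Proof.* By Claim 3 in Section 4, the program yields a linear schedule with memory $S$ and length at most $T$. Apply Lemma 3.1 below, which gives the bound on $S$ directly.

If $\lambda\ge3\cdot2^{15}$, take $h=1$ and $R=\lfloor\lambda/2^{15}\rfloor$. Then $1+\lambda\le2^{16}R\le R^{12}$, so $T\ge N(1+\lambda)^{L/1536}$.

Otherwise take $R=3$ and $h=\lceil3\cdot2^{15}/\lambda\rceil\le6\cdot2^{15}/\lambda$. If $32h\le L$, the lemma gives $T\ge N\exp(c\lambda L)\ge N(1+\lambda)^{cL}$. If $32h>L$, then $\lambda L<2^{23}$. Hence $(1+\lambda)^{cL}<2$, and $T\ge N$ suffices. □

**Lemma 3.1.** *Every linear schedule for a regular plain CNN has $T\ge N$ and $S\ge L/640$. If positive integers $h,R$ satisfy $32h\le L$ and $3\le R\le h\lambda/2^{15}$, then $T\ge NR^{L/(128h)}$.*

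### 3.5. Analysis of Linear Schedules

A cell may mix activations from many layers, so we first need a way to charge memory to individual layers. For an interval $I$ of times, let $A_l(I)$ be the set of layer-$l$ neurons called in $I$, and let $a_l(I)=|A_l(I)|$. For $1\le l<L$, define

$$\rho_l(I)=\operatorname{rank}W\big[A_{l+1}(I),\ \text{layer } l\setminus A_l(I)\big],\qquad s_l(t)=\max_{I\text{ starting at }t}\rho_l(I).$$

Write $s_{[j,l)}=s_j+\dots+s_{l-1}$.

We will often *split* an interval. If $a_l(I)\ge rb$ for positive integers $r,b$, then $I$ contains $r$ disjoint intervals with $a_l\ge b$. To find them, repeatedly remove the shortest prefix containing $b$ distinct layer-$l$ neurons.

**Lemma 3.2.** *At every time $t$, $\sum_l s_l(t)\le S$.*

*Proof.* For each $l$, choose an interval $I_l$ starting at $t$ that attains $s_l(t)$. These intervals are nested in some order. Let $\pi$ be the projection that deletes layer $L$ and, in each other layer $l$, the coordinates $A_l(I_l)$.

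Let $v\in A_{l+1}(I_l)$. By (3), $\mathbf w_v=\mathbf m_v+\mathbf b_v$, where $\mathbf m_v\in M_t$ and $\mathbf b_v$ is supported on neurons called in $I_l$. The layer-$l$ part of $\pi\mathbf m_v$ is row $v$ of the matrix defining $\rho_l(I_l)$. If $j\ne l$ and $I_j\supseteq I_l$, then the layer-$j$ part of $\pi\mathbf m_v$ is zero.

Order the layers by the length of $I_l$. The vectors $\pi\mathbf m_v$ then form a block triangular matrix whose diagonal blocks have ranks $s_l(t)$. Its rank is at least their sum and at most $\dim M_t$. □

**Lemma 3.3.** *Let $1\le j<l\le L$. If $a_l(I)\ge\max\big(1,\,2\sum_{i=j}^{l-1}\rho_i(I)\big)$, then $a_j(I)\ge V(l-j)/2$. In particular, this holds if $I$ starts at $t$ and $a_l(I)\ge\max(1,2s_{[j,l)}(t))$.*

*Proof.* Write $A_i=A_i(I)$. For a shift $\tau$ into layer $i$, apply (R2) to $\{v\in A_{i+1}:\tau v\notin A_i\}$. This gives $|\tau A_{i+1}\setminus A_i|\le\rho_i(I)$. By injectivity, every composition $\tau$ of shifts from layer $l$ to layer $j$ satisfies

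$$|\tau A_l\setminus A_j|\le\sum_{i=j}^{l-1}\rho_i(I)\le a_l(I)/2 .$$

There are $V=V(l-j)$ distinct compositions, and they send any given neuron to $V$ different neurons. At most $a_j(I)$ of these lie in $A_j$. Averaging over $\tau$, as in Coulhon & Saloff-Coste (1993), gives $a_l(I)(1-a_j(I)/V)\le a_l(I)/2$. □

Work therefore multiplies across layers that hold little memory. The difficulty is that a schedule can move its memory between layers over time. The next lemma accounts for this.

Fix integers $h,\mu\ge1$ and $R\ge3$ with

$$Qh^2\ge32R\mu. \tag{4}$$

Define $m_i=2^i\mu$, $g_i=\lceil2^{i/2}\rceil h$, $H_0=h$ and $H_{i+1}=2H_i+g_i$. Then

$$V(g_i)/2\ge48m_i,\qquad H_i\le2^ih\Big(1+\sum_{r\ge0}\frac{2^{r/2}+1}{2^{r+1}}\Big)<4\cdot2^ih. \tag{5}$$

**Lemma 3.4.** *Let $l\le L$ and $j=l-H_i\ge1$. Suppose $I$ starts at a time with $s_{[j,l)}\le2m_i$, and $a_l(I)\ge8m_i$. Then some interval $J\subseteq I$ has $a_j(J)\ge16m_i$ and*

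$$\frac1\mu\min_{t\in J}s_{[j,l)}(t)+\log_R\frac{|I|}{|J|}\ge2^i. \tag{6}$$

*If $\mu=1$, the statement also holds with the logarithm omitted.*

*Proof.* We prove both versions by induction on $i$.

For $i=0$, Lemma 3.3 and (4) give $a_j(I)\ge16R\mu$. Split $I$ into $R$ intervals with $a_j\ge16\mu$ and take the shortest. The logarithm in (6) is then at least 1.

For the second version with $i=0$, end $I$ at its last layer-$l$ call. If $s_{[j,l)}$ vanishes at some remaining time, start the interval at the last such time. Whether or not it does, Lemma 3.3 gives $a_j\ge48$. Deleting the first call leaves an interval with $a_j\ge16$ and with $s_{[j,l)}\ge1$ throughout.

Now pass from $i$ to $i+1$. Put $m=m_i$, $l_1=l-H_i$ and $l_2=l_1-H_i$, so that $j=l_2-g_i$. The interval $I$ starts with $s_{[j,l)}\le4m$ and has $a_l(I)\ge16m$. Call a time *light* if $s_{[j,l)}\le2m$.

*Case 1: some subinterval of $I$ has no light time and has $a_{l'}\ge8m$ for some $l'\in\{l,l_1,l_2\}$.* Extend it backwards to the latest earlier light time in $I$, or to the start of $I$ if there is none. The extended interval starts with $s_{[j,l)}\le4m$. Since $l'-j\ge g_i$, Lemma 3.3 and (5) give $a_j\ge48m$. Delete the first call to obtain $J$. Then $a_j(J)\ge32m$, and $s_{[j,l)}>2m=2^{i+1}\mu$ throughout $J$. This proves both versions.

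*Case 2: there is no such subinterval.* For $l'\in\{l,l_1,l_2\}$, any subinterval with $a_{l'}\ge16m$ can now be *trimmed* to a suffix that starts at a light time and has $a_{l'}\ge8m$. This is because its shortest prefix with $a_{l'}=8m$ contains a light time. Proceed in three steps.

1. Trim $I$ at layer $l$ and apply the induction hypothesis to $[l_1,l)$. This gives $J_1\subseteq I$ with $a_{l_1}(J_1)\ge16m$.
2. Trim $J_1$ at layer $l_1$ and apply the hypothesis to $[l_2,l_1)$. This gives $J_2\subseteq J_1$ with $a_{l_2}(J_2)\ge16m$.
3. Trim $J_2$ at layer $l_2$ to obtain $J$. Lemma 3.3 gives $a_j(J)\ge48m$.

Since $J\subseteq J_2\subseteq J_1$,

$$\min_Js_{[j,l)}\ge\min_{J_1}s_{[l_1,l)}+\min_{J_2}s_{[l_2,l_1)},\qquad \frac{|I|}{|J|}\ge\frac{|I|}{|J_1|}\cdot\frac{|J_1|}{|J_2|}.$$

Adding the two instances of (6), with or without their logarithms, completes the induction. □

*Proof of Lemma 3.1.* Each $M_t$ is supported on neurons called earlier, and (R2) makes every weight between consecutive layers nonzero. Working down from the outputs, every neuron must be called. Thus $T\ge N$ and $S\ge1$.

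Given $h\le L/32$, let $P=2^i$ be the largest power of two with $Ph\le L/32$. Then $P>L/(64h)$. Put $l=\lfloor L/2\rfloor$ and $j=l-H_i$. By (5), $j-1\ge L/4$. Whenever (4) holds,

$$m_i=P\mu\le\frac{Q(Ph)^2}{96}\le\frac{QL^2}{98304}. \tag{7}$$

Layer $l$ has at least $Cn^2/4\ge QL^2/4$ neurons. By (7), the schedule splits into at least $1536\,Cn^2/(QL^2)$ intervals with $a_l\ge8m_i$.

The bound on $S$ is immediate if $L<320$. Otherwise take $h=10$, $\mu=1$ and $R=3$, which satisfy (4). If $S<P$, the second version of Lemma 3.4 applies to any of these intervals. It gives a time with $s_{[j,l)}\ge P$, contradicting Lemma 3.2. Hence $S\ge P>L/640$.

Now let $h,R$ be as in the statement, and take

$$\mu=\lceil2S/P\rceil\le128Sh/L+1\le768Sh/L .$$

Condition (4) follows from $R\le h\lambda/2^{15}$. Since $m_i\ge2S$, Lemma 3.4 applies to each interval $I$ of the splitting. The first term of (6) is at most $S/\mu\le P/2$, so $|I|\ge R^{P/2}|J|$. Moreover $a_j(J)\ge2S$, so Lemma 3.3 applies from layer $j$ to every lower layer:

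$$|J|\ge\sum_{g=1}^{j-1}Qg^2/2\ge QL^3/384 .$$

Summing over the intervals gives $T\ge4Cn^2L\,R^{P/2}\ge NR^{L/(128h)}$. □

## 4. Reduction to Linear Schedules

### 4.1. A Normal Form

We differentiate a program with respect to the results of its calls, treating them as independent variables. They are in fact all functions of $x$. We must therefore show that two computations of the same function give the same derivative, which is the role of Lemma 4.1.

**Claim 3.** *Consider any feedforward GELU network satisfying (R1). A program with memory $S$ and cost $T$ yields a linear schedule with memory $S$ and length at most $T$. Conversely, such a schedule yields a branch-free program with memory $S+1$ and cost at most $T$ that uses only affine operations and GELU calls.*

*Proof.* We first find a ball of inputs on which the program follows a single path and every value is analytic. Suppose this holds for the first few steps. An analytic function is either identically zero or has constant nonzero sign on a smaller ball. Likewise, its integer part is constant on a smaller ball. We can thus pass to a smaller closed ball on which the next step makes the same discrete choices, and either has a constant result or is analytic at its operands. This process ends, since otherwise the program would not halt at a point common to all the balls.

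Express the trigonometric operations through complex exponentials, logarithms and roots. Apply Lemma 4.1 to this run followed by a direct evaluation of the network. By (R1), we may take the $z_v$ to be among the representatives $u_i$ in that lemma. Let $\partial_v$ be the corresponding derivations.

These derivations vanish on inputs and constants, and obey the chain rule at every free operation. Since $\Phi(-u)=1-\Phi(u)$, at a call we have $\partial_v\Phi(u)=\pm1$ if $u=\pm z_v$, and $\partial_v\Phi(u)=0$ otherwise. We regard a GELU call as a call to $\Phi$ followed by a multiplication. By induction, $\partial_vf$ is real and analytic for every real value $f$ that is computed.

Choose a point of the ball at which no $z_v$ vanishes, and let $\nabla f$ be the vector $(\partial_vf)_v$ at that point. Then

$$\nabla y_v=\Phi(z_v)\nabla z_v+z_v\nabla\Phi(z_v). \tag{8}$$

The vectors $\nabla\Phi(z_v)$ form the standard basis, and $\nabla z_v$ is a combination of earlier vectors $\nabla y_u$. So the $\nabla y_v$ also form a basis. Use coordinates in which $\nabla y_v=\mathbf e_v$, and hence $\nabla z_v=\mathbf w_v$.

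Let $M_t$ be the span of $\nabla f$ over the reals $f$ held at call $t$. It has dimension at most $S$, and $M_1=0$. Free operations do not enlarge the span of the available vectors. Neither do calls whose argument differs from every $\pm z_v$, and we omit those calls from the sequence.

A call at $\pm z_v$ holds its argument, so $\mathbf w_v\in M_t$. By (8), it enlarges the span to $M_t+\mathbb R\mathbf e_v$. This proves (3). Each program output is the same function as the corresponding network output. It therefore has the same $\nabla$, namely that output's coefficient vector. This proves the output condition.

For the converse, store $\langle\mathbf m,y\rangle$ for each $\mathbf m$ in a basis of $M_t$. Form $z_{v_t}$ in one further cell from these values and the input. After the call, (3) makes the next stored values linear combinations of those available, and the same holds for the activation part of any output due at that time. □

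### 4.2. Independence of Gaussian Calls

Let $\mathcal F$ be the fraction field of the complex-valued real-analytic functions on a ball. A *tower* starts from $\mathbb C(x)$ and adjoins finitely many analytic functions. Each is algebraic over the current field, or is $\exp(a)$ with $a$ in that field, or is $a$ with $\exp(a)$ in that field, or is $\Phi(u)$ with $u$ in that field. We call the functions $a$ the *exponents*.

**Lemma 4.1.** *Let $K$ be the field generated by a tower. Let $u_1,\dots,u_m$ represent the nonconstant arguments of $\Phi$ up to sign. There are derivations $\partial_1,\dots,\partial_m:K\to\mathcal F$ that vanish on $\mathbb C(x)$ and satisfy*

$$\partial_i\exp(a)=\exp(a)\,\partial_ia\ \text{ for every exponent }a,\qquad \partial_i\Phi(u_j)=\delta_{ij}.$$

*Proof.* We work in the space $\Omega$ of Kähler differentials of $\mathcal F$ over $\mathbb C$. Its differential $d$ respects only algebraic relations. We use three standard facts (Ax, 1971; Rosenlicht, 1976).

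- **(F1)** Elements of $\mathcal F$ are algebraically dependent over $\mathbb C$ exactly when their differentials are linearly dependent over $\mathcal F$.
- **(F2)** Each coordinate derivative $D$ induces an additive map $\mathcal L_D$ on $\Omega$ with $\mathcal L_D(f\,dg)=Df\,dg+f\,d(Dg)$.
- **(F3)** If $c_1,\dots,c_r\in\mathbb C$ are linearly independent over $\mathbb Q$ and $\sum c_j\,df_j/f_j+dg=0$, with all $f_j\ne0$, then every $f_j$ is constant.

Put $E_i=\exp(-u_i^2/2)$ and $F_i=\sqrt{2\pi}\,\Phi(u_i)$, so that $DF_i=E_iDu_i$. Extend the tower by the $E_i$. Define

$$\eta(a)=\frac{d\exp(a)}{\exp(a)}-da,\qquad \eta_i=\eta(-u_i^2/2),\qquad \theta_i=dF_i-E_i\,du_i-F_i\eta_i .$$

The map $\eta$ is additive and vanishes on constants. Choose a maximal family of exponents $a_1,\dots,a_r$ that is $\mathbb Q$-independent modulo constants. For every exponent $a$, the form $\eta(a)$ is a rational combination of the $\eta(a_j)$.

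*Step 1: the $\eta(a_j)$ are independent over $\mathbb C$.* Given a relation, write its coefficients as $\sum_sn_{js}c_s$, with integers $n_{js}$ and $\mathbb Q$-independent numbers $c_s$. By (F3), each $\exp(\sum_jn_{js}a_j)$ is constant. Hence all $n_{js}$ vanish. Fact (F3) also shows that $\eta(a)=0$ only when $a$ is constant.

*Step 2: relations have constant coefficients.* We have $\mathcal L_D\eta(a)=d(Da)-d(Da)=0$, and

$$\mathcal L_D(dF_i-E_i\,du_i)=Du_i\,dE_i+u_iE_iDu_i\,du_i=(DF_i)\,\eta_i .$$

Therefore $\mathcal L_D\theta_i=0$. Let $U_0$ be the complex span of the $\eta(a_j)$, and let $U$ be the complex span of $U_0$ and the $\theta_i$.

A complex basis of $U$ remains independent over $\mathcal F$. Otherwise, take a shortest relation with one coefficient equal to 1. Applying $\mathcal L_D$ gives a shorter relation, so every $D$ annihilates every coefficient. The coefficients are then constant, a contradiction. In particular, $\Lambda^2_{\mathbb C}U$ embeds in $\Lambda^2_{\mathcal F}\Omega$.

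*Step 3: the classes $\bar\theta_i$ in $U/U_0$ are independent.* Suppose not. Take a shortest relation, and renumber so that it reads

$$\sum_{i=1}^qc_i\theta_i=\eta^*\in U_0,\qquad c_1,\dots,c_q\ne0. \tag{9}$$

Exterior differentiation gives $d\eta(a)=0$. Since $dE_i=E_i(\eta_i-u_i\,du_i)$, it also gives $d\theta_i=\eta_i\wedge\theta_i$. By Step 2,

$$\sum_{i=1}^q c_i\,\eta_i\wedge\theta_i=0\quad\text{in }\Lambda^2_{\mathbb C}U. \tag{10}$$

The map $\alpha\wedge\beta\mapsto\alpha\otimes\bar\beta-\beta\otimes\bar\alpha$ turns (10) into $\sum c_i\eta_i\otimes\bar\theta_i=0$. For any linear functional $\varphi$ on $U$, it follows that

$$\sum_{i=1}^q c_i\big(\varphi(\eta_i)-\varphi(\eta_1)\big)\bar\theta_i=0 .$$

This relation is shorter than (9), so its coefficients vanish. Thus $\eta_1=\dots=\eta_q$.

Write $u=u_1$. By Step 1, $\eta_1\ne0$ and $u_i^2=u^2+\alpha_i$ for constants $\alpha_i$. For $1<i\le q$ we have $\alpha_i\ne0$, because $u_i\ne\pm u$. Equation (10) now says $\eta_1\wedge\eta^*=0$, so $\eta^*=b\eta_1$ for some $b\in\mathbb C$. Set

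$$g=\frac{b+\sum c_iF_i}{E_1},\qquad f=\sum c_i\exp(-\alpha_i/2)\,u_i .$$

Equation (9) becomes $d(E_1g)-E_1\,df-E_1g\,\eta_1=0$, which simplifies to

$$dg-ug\,du=df .$$

The function $f$ is algebraic over $\mathbb C(u)$, so by (F1) the same is true of $g$. In the finite extension $\mathbb C(u,u_2,\dots,u_q,g)$ we therefore have $g'-ug=f'$, where the prime denotes $d/du$.

Apply the normalized trace to $\mathbb C(u)$, which commutes with differentiation. For $i>1$ the polynomial $u^2+\alpha_i$ is not a square, so $u_i$ has trace zero. We obtain a rational function $g_0$ with

$$g_0'-ug_0=c_1\ne0 .$$

A finite pole of $g_0$ would give a pole on the left. A nonzero polynomial $g_0$ would give a left side of positive degree, and $g_0=0$ would give zero. This contradiction proves Step 3.

*Step 4: the derivations.* Let $\Omega_K$ be the $\mathcal F$-span of $\{df:f\in K\}$. It contains the coordinate differentials $dx$, the $\eta(a_j)$ and the $\theta_i$. The last two families are jointly independent over $\mathcal F$ by Steps 1–3. They are annihilated by each linear map $df\mapsto Df$, so all three families are jointly independent.

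Induction along the tower shows that $\Omega_K$ is spanned by the $dx$, the $\eta(a_j)$ and the $d\Phi(u_i)$. This spanning family has the same size as the independent family just found, so it is a basis. Define $\partial_if$ to be the coefficient of $d\Phi(u_i)$ in $df$. All the stated properties follow. □

## 5. Case Study

### 5.1. An Explicit Hard Function

Start with an $(L+1)\times(L+1)$ array. Form a new array by applying GELU to the sum of each overlapping $2\times2$ window, and repeat until one number remains. This *box network* has $Q=1$ and is regular by Appendix A.

Layer-by-layer evaluation uses $O(L^2)$ memory and $O(L^3)$ calls. By Claim 2, for $L\ge32$ and $0<\varepsilon\le1$, every program with memory at most $L^{2-\varepsilon}$ makes at least $2^{cL^\varepsilon}$ calls.

### 5.2. Skip Connections and a 512-Cell Budget

The constant in Claim 2 is too small to be informative at ordinary depths. A simpler argument gives a weaker exponent with usable constants.

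**Claim 4.** *Allow each layer $l$ of a CNN to receive arbitrary additional linear terms from the input and from layers below $l-1$. If (R1) and (R2) hold, then for $1\le h<L$ every program has*

$$T\ge2S\left\lfloor\frac{Cn_L^2}{2S}\right\rfloor\left\lfloor\frac{V(h)}{4S}\right\rfloor^{\lfloor(L-1)/h\rfloor}.$$

*Proof.* Pass to a linear schedule by Claim 3. For an interval $I$ starting at $t$, take the vectors $\mathbf w_v$ of the neurons called in $I$, and delete the coordinates of all neurons called in $I$. The resulting rows lie in a projection of $M_t$. They form a block triangular matrix with diagonal ranks $\rho_l(I)$, so $\sum_l\rho_l(I)\le S$.

The first assertion of Lemma 3.3 uses only (R2). Hence $a_l(I)\ge2S$ implies $a_{l-g}(I)\ge V(g)/2$ for $1\le g<l$. Split the schedule into intervals with $a_L\ge2S$, and split again every $h$ layers. Each round multiplies the number of intervals by at least $\lfloor V(h)/(4S)\rfloor$. □

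For example, take $n=224$, $k=3$, $C=64$ and $L=50$, so that $N=98{,}438{,}400$. Let $S=512$, the number of 32-bit cells in 2KB. The last layer gives 961 intervals. Five rounds with $h=7$ give $961\cdot7^5$ intervals at layer 15. Each contains at least $\sum_{g=1}^{14}V(g)/2=143{,}808$ calls to lower layers. Every exact program for a regular network of this shape therefore makes more than $23{,}000\,N$ calls.

### 5.3. Discussion

The lower bounds use the outputs only to show that every neuron in the last layer is called. They therefore also hold when the sole output is the average of that layer. They also apply to any inference engine built from the operations of Section 3.2 that accepts the activation as a subroutine and follows the same steps for every activation, since such an engine can be run with GELU.

Exactness is essential to the model. Discrete memory is free, so a program could simulate any finite precision without making a call. Our results do not bound approximate or quantized inference. Nor do they cover programs specialized to ReLU, tanh or SiLU, all of which are free operations here.

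## 6. Conclusion

For plain GELU networks with generic weights, we determined the cost of exact inference at every memory size $S\ge2L$, up to a constant factor and a constant in the exponent. Nonlinear encodings by elementary functions save at most one cell over linear ones. Linear encodings, in turn, cannot improve the order of the exponent achieved by nested patches. In this setting, the expectation of Gural & Murmann that transforms offer no way around the cost of direct methods holds for entire networks. The sharp exponent, and the tight curve for networks with skip connections, remain open.

## A. Regularity

**Lemma A.1.** *A plain CNN is regular for Lebesgue-almost all weights and biases. The box network is regular.*

*Proof.* There are finitely many conditions. Once the test inputs are fixed, each is implied by the nonvanishing of an analytic function of the parameters. A nonzero analytic function vanishes on a null set, so it suffices to satisfy each condition separately at one parameter value.

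For (R2), choose the kernel that gives each neuron $v$ weight 1 on $\tau v$ and weight 0 elsewhere. Then $W[A,\tau A]$ is a permutation matrix.

For (R1), neurons in different layers or channels are distinguished by setting all weights to zero and choosing distinct positive biases. For the remaining conditions, set the biases to zero and let every neuron read only the top-left tap of the first channel, with weight 1. Each $z_v$ is then a nonconstant function of one input entry, and different positions use different entries.

In the box network, positive inputs give positive pre-activations, where GELU has positive derivative. So $z_v$ depends on exactly the entries of its receptive field. These fields are distinct squares, which proves (R1).

For (R2) in the box network, let $\tau$ be the shift by $a\in\{0,1\}^2$. Choose a linear functional $\varphi$ whose unique minimum on $\{0,1\}^2$ is at $a$. The entry of $W[A,\tau A]$ in row $p$ and column $p'+a$ equals 1 when $p'=p$. Otherwise it vanishes unless $\varphi(p')>\varphi(p)$. Ordering $A$ by $\varphi$ makes the matrix triangular with unit diagonal. □
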